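\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Mini-Batch Gibbs Sampling for Higher-Order Spin Systems\\ in Polylogarithmic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to resample $n/\mathrm{polylog}(n)$ of $n$ binary variables jointly in polylogarithmic parallel time, whenever the log-density is a polynomial of constant degree with spectrally bounded interaction tensors. This gives a sampler for the high-temperature mixed $p$-spin model with total variation error $\epsilon$, parallel time $\mathrm{polylog}(n)\log(1/\epsilon)$, and work almost linear in the input size. The best previous parallel time that we know of is $\tilde O(n^{1/3})$.
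\end{abstract}

\section{Introduction}

Gibbs sampling is the standard tool for inference in discrete graphical models, and its convergence is now understood well beyond models with sparse or pairwise interactions. It mixes rapidly when the Hessian of the log-density has small spectral norm, even if the absolute values of the interactions have very large sums \cite{abxy,ajkpv24}. The canonical example is the mixed $p$-spin model. At high temperature, $\tilde O(n)$ single-variable updates produce a sample of its $n$ variables \cite{ajkpv24}.

Each update, however, must wait for the previous one. It is natural to update a \emph{mini-batch} of variables at once. If a batch of size $m$ is drawn from its joint conditional distribution, then under a standard mixing condition the number of iterations drops by a factor of $m$ \cite{lee}. The difficulty is that drawing the batch is itself a sampling problem with interacting variables.

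Two cases are well understood. When the matrix of absolute influences has bounded norm, the whole chain can be simulated in parallel \cite{liuyin}. For dense spin glasses, though, that norm is at least of order $\sqrt n$. When the interactions are pairwise, a Gaussian auxiliary variable makes the spins conditionally independent \cite{martens,zhang}, and polylogarithmic time is achievable under a spectral condition \cite{clyz}. With dense interactions of order three or more, the known guarantees in total variation take polynomial time. For the $p$-spin model, Lee \cite{lee} obtained parallel time $\tilde O(\sqrt n)$, and Anari, Das and Haqi \cite{adh} improved this to $\tilde O(n^{1/3})$. Is some power of $n$ unavoidable? How large can a mini-batch be?

In this paper we show that the batch can contain $n/\mathrm{polylog}(n)$ variables, at any constant temperature. It follows that the high-temperature $p$-spin model can be sampled in polylogarithmic time. The main tool is a Gaussian decoupling for higher-order interactions. One layer of auxiliary variables cancels the interaction and leaves a new one, whose degree is doubled and whose strength is squared. After $O(\log\log n)$ layers the remainder is negligible at every configuration.

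A second issue is the total amount of computation. The decoupling involves polynomials of degree $\Theta(\log n)$, which have too many coefficients to write down. We evaluate them recursively, at $n^{o(1)}$ times the cost of reading the input. Finally, a Metropolis correction makes our chain exactly reversible, so both time and work depend only logarithmically on the accuracy.

\section{Setup and Preliminaries}

We wish to sample from the distribution
\begin{equation}\tag{M}\label{eq:model}
\mu(x)\propto e^{f(x)},\qquad f(x)=\ve{h}{x}+\textstyle\sum_{q=2}^pT_q[x,\dots,x],\qquad x\in\{\pm1\}^n,
\end{equation}
where $T_q$ is a symmetric $q$-linear form whose entries with a repeated index are zero. Up to an additive constant, every function of degree at most $p$ on the hypercube has this form. The degree $p\ge2$ is fixed, constants may depend on it, and $n$ is assumed sufficiently large. We write $|\cdot|$ for the Euclidean norm and $\|T\|=\sup_{|u_i|\le1}|T[u_1,\dots,u_q]|$ for the spectral norm.

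\paragraph{Block Gibbs Sampling}
Let $S\subseteq[n]$ contain each coordinate independently with probability $\delta$. The kernel $\mathsf B_\delta$ draws $S$ and replaces $x_S$ by a sample from $\mu(\cdot\mid x_{S^c})$.

\paragraph{Assumptions on the Interactions}
We call $f$ \emph{$\beta$-bounded} if
\begin{equation}\label{eq:bounded}
\|T_q\|\le\beta\,n^{1-q/2}\quad(2\le q\le p),\qquad \|h\|_\infty\le n .
\end{equation}
The first condition makes each interaction term at most $\beta n$ on the Euclidean ball of radius $\sqrt n$. The bound on $h$ serves only to control the least likely state. For $\beta\le\sqrt n$ it gives
\begin{equation}\label{eq:min}
\log(1/\mu(x))=O(n^2)\quad\text{for all }x,
\end{equation}
and the same bound holds for conditional probabilities.

\paragraph{Model of Computation}
\emph{Time} and \emph{work} refer to a parallel random access machine on which real arithmetic, elementary functions, and uniform or Gaussian random numbers have unit cost. The input consists of the $\Theta(n^p)$ coefficients of $f$.

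\section{Mini-Batched Gibbs Sampling}\label{sec:alg}

Fix a state $x$ and a batch $S$ of size $m$, and let $x^\circ$ be $x$ with the coordinates in $S$ set to zero. For $y\in\R^S$ we expand
\begin{equation}\label{eq:taylor}
f(x^\circ+y)=f(x^\circ)+\ve{h'}{y}+\tfrac12y^TWy+\textstyle\sum_{d=3}^pU_d[y,\dots,y],
\end{equation}
where $W=\nabla^2f(x^\circ)_{SS}$ and $U_d=\sum_{q\ge d}\binom qdT_q[x^\circ,\dots,x^\circ,\cdot,\dots,\cdot]$. The distribution we need is $\pi(y)=\mu(y\mid x_{S^c})\propto e^{f(x^\circ+y)}$.

Resampling the coordinates independently ignores $W$ and the $U_d$, and does not preserve $\mu$. We treat the few large entries of $W$ by enumeration and cancel everything else. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\log_2n,\qquad s=\lceil\ell/2\rceil,\qquad K=\lceil\log_2\ell\rceil,\qquad D_k=2^kp,\\
J=\textstyle\sum_{k<K}D_k,\qquad \alpha=\frac1{4sJ},\qquad \tau=c_0\ell^{-3},
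\end{gathered}
\end{equation}
where $c_0>0$ is a small constant fixed in Lemma~\ref{lem:batch}. Note that $1/(8p\ell^2)\le\alpha\le1$.

\paragraph{Clusters}
Join $i,j\in S$ if $|W_{ij}|>2\tau$, and call the connected components \emph{clusters}. For a matrix $A$, let $\off(A)$ keep only the entries between different clusters. Define, on $\{\pm1\}^S$,
\[
\nu(y)\propto\exp\big(\ve{h'}{y}+\tfrac12y^T(W-\off(W))y\big),\qquad \nu_b(y)\propto\nu(y)e^{\ve by}\quad(b\in\R^S).
\]
Under each $\nu_b$ the clusters are independent. The remaining interaction is described by
\begin{equation}\label{eq:P0}
P_0(u_1,\dots,u_p)=\tfrac12u_1^T\off(W)u_2+\textstyle\sum_{d=3}^pU_d[u_1,\dots,u_d].
\end{equation}
This function is \emph{multi-affine}: it is affine in each of its vector arguments, which we call slots. When all slots of a function equal $y$, we write just $y$. Thus $\pi(y)\propto\nu(y)e^{P_0(y)}$.

\paragraph{Auxiliary Variables}
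We use $J$ vectors $z_{k,j}\in\R^S$, for $0\le k<K$ and $1\le j\le D_k$, ordered lexicographically. Let $z$ be their concatenation and $\bar z$ their sum. Write $\nabla_j$ for the gradient in slot $j$. For a multi-affine function this gradient does not depend on slot $j$. Given a multi-affine $P_k$ with $D_k$ slots, define
\begin{align}
a_{k,j}(u)&=\nabla_jP_k(z_{k,1},\dots,z_{k,j-1},\,\cdot\,,u_{j+1},\dots,u_{D_k}),\label{eq:a}\\
P_{k+1}(u,u')&=-\tfrac1{2\alpha}\textstyle\sum_{j=1}^{D_k}\ve{a_{k,j}(u)}{a_{k,j}(u')}.\label{eq:P}
\end{align}
Here $u$ and $u'$ are separate lists of $D_k$ slots, so $P_{k+1}$ is multi-affine with $D_{k+1}$ slots. It also depends polynomially on the auxiliary vectors of layers $0,\dots,k$, which we suppress in the notation. In particular, $a_{k,j}$ involves only the auxiliary vectors that precede $z_{k,j}$.

\begin{algorithm}
\caption{One iteration of decoupled mini-batch Gibbs sampling}\label{alg}
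\begin{algorithmic}[1]
\STATE {\bf Input:} $f$, state $x$, sampling rate $\delta$
\STATE draw $S$; compute the expansion \eqref{eq:taylor} and the clusters
\STATE {\bf if} $S$ is empty or some cluster has more than $s$ elements, {\bf return} $x$
\STATE set $y=x_S$
\FOR{$t=1,\dots,10\lceil\ell\rceil$}
\STATE\label{st:z} for each $(k,j)$ in order, draw $z_{k,j}\sim N\big(y+\alpha^{-1}a_{k,j}(y),\ \alpha^{-1}I\big)$
\STATE draw $y'\sim\nu_{\alpha\bar z}$, all clusters {\bf in parallel}
\STATE\label{st:acc} set $y=y'$ with probability $\min\{1,\exp(P_K(y')-P_K(y))\}$
\ENDFOR
\STATE {\bf return} $x^\circ+y$
\end{algorithmic}
\end{algorithm}

\section{Iterated Gaussian Decoupling}

\subsection{Motivation}
Suppose we observe $z\sim N(y+a/\alpha,I/\alpha)$, where the shift $a$ depends on $y$. Up to a constant, the log-likelihood is
\begin{equation}\label{eq:square}
-\tfrac\alpha2|z-y|^2+\ve{z-y}{a}-\tfrac1{2\alpha}|a|^2 .
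\end{equation}
The first term is affine in $y$ on the hypercube. If $a$ is the gradient of the interaction in one slot, then the second term replaces $y$ by $z$ in that slot. After one observation per slot, the original interaction no longer depends on $y$. The price is the third term. It is a new interaction, but it is quadratic in the old one, and we can treat it in the same way.

Completing a square to remove pairwise interactions is the Hubbard--Stratonovich transformation, used for sampling in \cite{martens,zhang}. Gaussian auxiliary variables are combined with gradient information in \cite{titsias,rhodes}. The new step here is to proceed one slot at a time and to iterate, which gives quadratic convergence as in Newton's method.

\subsection{The Joint Distribution}
Let $\gamma(z\mid y)$ be the density of the vectors drawn in line~\ref{st:z}, and let
\[
G(z)=\textstyle\sum_{k<K}P_k(z_{k,1},\dots,z_{k,D_k}).
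\]

\begin{lemma}[Decoupling identity]\label{lem:identity}
With a constant of proportionality independent of $y$ and $z$,
\begin{equation}\label{eq:joint}
\pi(y)\gamma(z\mid y)\ \propto\ \nu(y)\exp\big(\alpha\ve{y}{\bar z}-\tfrac\alpha2|z|^2+G(z)+P_K(y)\big).
\end{equation}
\end{lemma}

Given $z$, only $P_K$ couples the clusters. To bound it, let $M\le n$ be an upper bound on $m$, and set
\[
R=4\sqrt{M/\alpha},\qquad \Omega=\{z:\ |z_{k,j}|\le R\text{ for all }k,j\}.
\]
Let $\|P_k\|_R$ be the supremum of $|P_k|$ when every slot and every auxiliary vector ranges over the ball of radius $2R$ in $\mathbb C^S$. Here $P_k$ is extended as a polynomial, so $\ve\cdot\cdot$ in \eqref{eq:P} remains bilinear.

\begin{lemma}[Quadratic convergence]\label{lem:size}
Suppose $\|P_0\|_R\le M/p$. Then for all $y\in\{\pm1\}^S$ and $z\in\Omega$,
\[
|P_K(y)|\le32n^{-5},\qquad \alpha^{-1}|a_{k,j}(y)|\le R/64,\qquad \|\nabla^2G(z)\|\le\alpha/8 .
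\]
\end{lemma}

The hypothesis allows an interaction that grows linearly with the batch size. Neglecting the interaction in a rejection step would instead require its fluctuations to stay essentially bounded.

\subsection{Computing the Shifts}
The polynomials $P_k$ are never expanded. A slot gradient of $P_{k+1}$ is obtained from two parallel rounds of slot gradients of $P_k$.

\begin{lemma}[Cost]\label{lem:cost}
For $k\le K$, a slot gradient of $P_k$ can be evaluated in time $O(2^k\log n)$ and work $n^pe^{O(K^2)}$.
\end{lemma}

\section{Convergence Guarantees}

Our first theorem says that Algorithm~\ref{alg} implements block Gibbs sampling with batches of nearly linear size. It needs no assumption on mixing. All proofs are in the appendix.

\begin{theorem}[One mini-batch]\label{thm:batch}
There is $c=c(p)>0$ with the following property. Let $f$ be $\beta$-bounded with $\beta\ge1$, and let
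\[
n^{-1/2}\le\delta\le c\,\beta^{-2}(\log_2n)^{-6}.
\]
Then the kernel $\mathsf A_\delta$ of Algorithm~\ref{alg} is reversible with respect to $\mu$, and
\[
\TV\big(\mathsf A_\delta(x,\cdot),\mathsf B_\delta(x,\cdot)\big)\le n^{-3}\qquad\text{for every }x .
\]
One iteration takes time $O(\log^4n)$ and work $n^p\exp(O((\log\log n)^2))=n^{p+o(1)}$.
\end{theorem}

To obtain a sampler, we combine this with a mixing bound for $\mathsf B_\delta$. Write $\Ent(g)=\E[g\log g]-\E g\log\E g$. The measure $\mu$ satisfies \emph{approximate tensorization} with constant $C$ if
\[
\Ent_\mu(g)\le C\textstyle\sum_i\E_\mu\Ent_\mu(g\mid x_{-i})\qquad\text{for all }g\ge0.
\]
This is the usual route to an $O(Cn\log n)$ mixing time for sequential Gibbs sampling.

\begin{theorem}[Sampling]\label{thm:sample}
Let $f$ be $\beta$-bounded for a constant $\beta$, and let $0<\epsilon\le1/2$. From any initial state, iterating Algorithm~\ref{alg} with $\delta=\Theta(\log^{-6}n)$ gives a sample within total variation distance $\epsilon$ of $\mu$ at the following cost.
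\begin{enumerate}
\item[(i)] If $\mu$ satisfies approximate tensorization with constant $1\le C\le n$, the time is $O(C\log^{11}n\,\log\frac1\epsilon)$ and the work is $Cn^{p+o(1)}\log\frac1\epsilon$.
\item[(ii)] There is $\beta_0=\beta_0(p)>0$ such that if $\beta\le\beta_0$, the time is $(\log n)^{O(1)}\log\frac1\epsilon$ and the work is $n^{p+o(1)}\log\frac1\epsilon$.
\end{enumerate}
\end{theorem}

\section{Speedups for Specific Models}

{\bf Mixed $p$-spin model.}
Let the $g_{i_1\dots i_q}$ be independent standard Gaussians, let $\|h\|_\infty\le n$, and take
\begin{equation}\label{eq:pspin}
f(x)=\ve hx+\sum_{q=2}^p\frac{\beta_q}{n^{(q-1)/2}}\sum_{i_1<\dots<i_q}g_{i_1\dots i_q}x_{i_1}\cdots x_{i_q}.
\end{equation}
For fixed unit vectors, $T_q[u_1,\dots,u_q]$ is a centered Gaussian with variance at most $\beta_q^2n^{1-q}$. The unit sphere has a $\frac1{2q}$-net of size at most $(1+4q)^n$, and $\|T_q\|$ is at most twice the maximum of $|T_q|$ over $q$-tuples from this net. By a union bound, $f$ is $O(\max_q|\beta_q|)$-bounded with probability at least $1-e^{-n}$. So Theorem~\ref{thm:batch} applies at every constant temperature, and Theorem~\ref{thm:sample}(ii) gives the following.

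\begin{corollary}\label{cor}
There is $\beta_*=\beta_*(p)>0$ such that if $\max_q|\beta_q|\le\beta_*$, then the following holds with probability at least $1-e^{-n}$ over $g$. For every $0<\epsilon\le1/2$, the model \eqref{eq:pspin} can be sampled to total variation error $\epsilon$ in time $(\log n)^{O(1)}\log\frac1\epsilon$ and work $n^{p+o(1)}\log\frac1\epsilon$.
\end{corollary}

One sweep of sequential Gibbs sampling already reads all $\Theta(n^p)$ coefficients. The parallel algorithm therefore costs only a factor $n^{o(1)}$ in extra work.

{\bf Planted models.}
A tensor with entries $O(n^{1-q})$ has Frobenius norm $O(n^{1-q/2})$, so adding it preserves \eqref{eq:bounded} with a larger constant. Theorem~\ref{thm:batch} thus covers the posterior of the spiked tensor model with a binary signal, at any constant signal-to-noise ratio.

{\bf Partition functions.}
In the setting of Theorem~\ref{thm:sample}(ii), write $f=\ve h\cdot+F$ and $N=\lceil p\beta n\rceil$, so that $|F|\le N$. Let $Z_i$ be the partition function of $\ve h\cdot+\frac iNF$, which is again $\beta$-bounded. Then $Z_0$ is explicit, and $Z_{i+1}/Z_i$ is the mean of $e^{F/N}\in[1/e,e]$ under the $i$-th model. Estimating all these means in parallel from independent samples gives $Z_N$ to relative error $\epsilon$, with probability $3/4$, in time $\mathrm{polylog}(n/\epsilon)$ and work $\mathrm{poly}(n/\epsilon)$.

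\section{Comparison with Earlier Parallel Samplers}

{\bf Block updates by rejection.}
The samplers of \cite{lee,adh} also implement block Gibbs sampling. They propose the batch from a simpler distribution and correct by approximate rejection sampling. In the model \eqref{eq:pspin}, the degree-$d$ term of \eqref{eq:taylor} has variance of order $m^d/n^{d-1}$. A product proposal \cite{lee} neglects $d=2$, and so stops at $m\approx n^{1/2}$. An Ising proposal \cite{adh} neglects $d=3$, and so stops at $m\approx n^{2/3}$. This explains the times $\tilde O(n^{1/2})$ and $\tilde O(n^{1/3})$. Our correction sees only $P_K$, which is $O(n^{-5})$ for batches of size $n/\mathrm{polylog}(n)$.

{\bf Continuous processes.}
A second algorithm in \cite{adh} parallelizes the stochastic localization method of \cite{ams} and runs in polylogarithmic time. Its guarantee is in normalized Wasserstein distance, which allows $o(n)$ spins to be wrong. Corollary~\ref{cor} holds in total variation and at every accuracy. The reductions of \cite{walks,acv} achieve polylogarithmic time in total variation, but they need an oracle for partition functions under external fields. Our algorithm uses only the coefficients of $f$.

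{\bf Influence conditions.}
The analyses of asynchronous Gibbs sampling in \cite{desa,ddj} and the parallel simulation of \cite{liuyin} bound absolute influences, and so cannot exploit cancellation between interactions. Our batch size is governed by spectral norms, as is familiar from parallel coordinate descent \cite{bradley}. Neither type of assumption contains the other. For $q\ge3$, condition \eqref{eq:bounded} excludes sparse tensors with entries of constant size, and we make no claim about those.

\appendix

\section{Technical Results}

We use the following three results from the literature.

\begin{lemma}[Random submatrices \cite{tropp}]\label{lem:tropp}
Let $B$ be a symmetric $n\times n$ matrix with zero diagonal, entries at most $\tau$ in absolute value, and columns of norm at most $L$. Let $S$ contain each index independently with probability $\delta$. For $t\ge\max\{2,2\log n\}$ and an absolute constant $C$,
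\[
(\E\|B_{SS}\|^t)^{1/t}\le C\big(t\tau+\sqrt{\delta t}\,L+\delta\|B\|\big).
\]
\end{lemma}

\begin{lemma}[Bakry--\'Emery criterion; see \cite{bl}]\label{lem:lsi}
Let $\lambda\propto e^{-V}$ on a convex body $\Omega$, with $\nabla^2V\succeq\kappa I$ on $\Omega$ for some $\kappa>0$. If $\rho$ has a smooth positive density $\phi$ with respect to $\lambda$, then $\KL(\rho\|\lambda)\le\frac1{2\kappa}\E_\rho|\nabla\log\phi|^2$.
\end{lemma}

\begin{lemma}[\cite{ajkpv24,ajkpv22}]\label{lem:flc}
There are absolute constants $A>0$ and $r\in\mathbb N$ such that the following holds. Let $\mu\propto e^f$, where $f$ is multilinear and $\|\nabla^2f\|\le A$ on $[-1,1]^n$. Then for every law $\rho$ and a uniformly random set $S$ of size $m$,
\[
\E_S\,\KL(\rho_{S^c}\|\mu_{S^c})\le\Big(1-\tbinom mr\big/\tbinom nr\Big)\KL(\rho\|\mu).
\]
\end{lemma}
Lemma~\ref{lem:flc} combines two statements. Such a measure is $(1/r)$-fractionally log-concave \cite{ajkpv24}, and fractional log-concavity implies the displayed contraction \cite{ajkpv22}. For $m<r$ it is just the data processing inequality.

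The next two lemmas are proved below. In both, $M=2\delta n$.

\begin{lemma}[A random batch is weakly coupled]\label{lem:batch}
The constants $c_0$ and $c$ can be chosen so that the following holds under the assumptions of Theorem~\ref{thm:batch}. For every $x$, with probability at least $1-3n^{-4}$ over $S$,
\begin{equation}\label{eq:good}
m\le M,\qquad\text{every cluster has at most $s$ elements},\qquad\|P_0\|_R\le M/p .
\end{equation}
\end{lemma}

\begin{lemma}[The inner loop mixes]\label{lem:inner}
Under the assumptions of Theorem~\ref{thm:batch}, suppose that \eqref{eq:good} holds. Then from every initial $y$, the law of $y$ at the end of the loop in Algorithm~\ref{alg} is within total variation distance $O(\ell n^{-5})$ of $\pi$.
\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:identity}}
Since $P_k$ is affine in slot $j$,
\[
\ve{z_{k,j}-y}{a_{k,j}(y)}=P_k(z_{k,1},\dots,z_{k,j},y,\dots,y)-P_k(z_{k,1},\dots,z_{k,j-1},y,\dots,y).
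\]
Summing over $j$ and using \eqref{eq:P} gives
\[
\sum_{j=1}^{D_k}\Big(\ve{z_{k,j}-y}{a_{k,j}(y)}-\tfrac1{2\alpha}|a_{k,j}(y)|^2\Big)=P_k(z_{k,1},\dots,z_{k,D_k})-P_k(y)+P_{k+1}(y).
\]
The density $\gamma(z\mid y)$ is a product of Gaussian conditional densities whose normalizing constants depend only on $\alpha$ and $m$. By \eqref{eq:square} and a sum over $k$,
\[
\log\gamma(z\mid y)=\text{const}-\tfrac\alpha2\textstyle\sum_{k,j}|z_{k,j}-y|^2+G(z)-P_0(y)+P_K(y).
\]
Now multiply $\gamma$ by $\pi(y)\propto\nu(y)e^{P_0(y)}$ and use $|y|^2=m$. \qed

\subsection{Proof of Lemma \ref{lem:size}}
An affine function bounded by $\Lambda$ on the complex ball of radius $2R$ has gradient of norm at most $\Lambda/(2R)$. Hence, when all arguments lie in that ball,
\begin{equation}\label{eq:abound}
|a_{k,j}(u)|\le\|P_k\|_R/(2R).
\end{equation}
Since $\alpha R^2=16M$, the Cauchy--Schwarz inequality in \eqref{eq:P} yields
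\[
\|P_{k+1}\|_R\le\frac{D_k\|P_k\|_R^2}{8\alpha R^2}=\frac{D_k\|P_k\|_R^2}{128M}.
\]
Set $b_k=D_k\|P_k\|_R/(64M)$. As $D_{k+1}=2D_k$, the last inequality reads $b_{k+1}\le b_k^2$. By hypothesis $b_0\le1/64$, so
\begin{equation}\label{eq:decay}
\|P_k\|_R\le\frac Mp\,2^{-k}\,64^{\,1-2^k}.
\end{equation}

Note that $|y|\le\sqrt M\le R$. Using $2^K\ge\log_2n$, $M\le n$ and $p\ge2$ in \eqref{eq:decay} gives the first claim. By \eqref{eq:abound} and \eqref{eq:decay}, $\alpha^{-1}|a_{k,j}(y)|\le M/(4\alpha R)=R/64$, which is the second.

For the third, fix $z\in\Omega$ and a real unit vector $v$. For complex $|\zeta|\le R$, each of the $J$ blocks of $z+\zeta v$ has norm at most $2R$. Therefore $|G(z+\zeta v)|\le\sum_k\|P_k\|_R\le M$. Cauchy's estimate for the second derivative at $\zeta=0$ gives $|v^T\nabla^2G(z)v|\le2M/R^2=\alpha/8$. \qed

\subsection{Proof of Lemma \ref{lem:cost}}
A slot gradient of $P_0$ takes time $O(\log n)$ and work $O(n^p)$. Write $z_{k,<j}$ and $u_{>j}$ for the two lists of arguments in \eqref{eq:a}. For every vector $w$,
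\[
\ve{a_{k,j}(u)}{w}=P_k(z_{k,<j},w,u_{>j})-P_k(z_{k,<j},0,u_{>j}).
\]
Let $i\le D_k$ and $w_j=a_{k,j}(u')$. The $w_j$ do not depend on $u$, and $a_{k,j}(u)$ depends on $u_i$ only if $j<i$. Thus
\[
\nabla_iP_{k+1}(u,u')=-\tfrac1{2\alpha}\sum_{j<i}\Big(\nabla_iP_k(z_{k,<j},w_j,u_{>j})-\nabla_iP_k(z_{k,<j},0,u_{>j})\Big).
\]
The case $i>D_k$ is symmetric. We first compute all the $w_j$ in parallel, and then all the summands. This uses at most $3D_k$ slot gradients of $P_k$, in two rounds. Consequently
\[
\mathrm{time}_{k+1}\le2\,\mathrm{time}_k+O(\log n),\qquad \mathrm{work}_{k+1}\le3D_k\,\mathrm{work}_k+O(D_k^2n).
\]
The claim follows from $\prod_{k<K}3D_k=e^{O(K^2)}$. \qed

\subsection{Proof of Lemma \ref{lem:batch}}
Let $L=2^{p+1}p^4\beta$ and $H=\nabla^2f(x)$. The matrix $H$ has zero diagonal and does not depend on $S$. Both $x$ and $x^\circ$ lie in the ball of radius $\sqrt n$, and $|x-x^\circ|=\sqrt m$. So \eqref{eq:bounded} gives
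\begin{equation}\label{eq:L}
\|H\|\le L,\qquad\|W-H_{SS}\|\le L\sqrt{m/n},\qquad\|U_d\|\le Ln^{1-d/2}.
\end{equation}
Given $c_0\le 1$, choose $c$ so that the upper bound on $\delta$ in Theorem~\ref{thm:batch} reads
\begin{equation}\label{eq:delta}
\delta\le2^{-12}\tau^2/L^2 .
\end{equation}

Let $\Gamma$ be the graph on $[n]$ whose edges are the pairs with $|H_{ij}|>\tau$, and let $B$ be $H$ with those entries set to zero. Every row of $H$ has norm at most $L$. Hence $\Gamma$ has maximum degree at most $\Delta=L^2/\tau^2$, and the rows of $H-B$ have absolute sums at most $L^2/\tau$. It follows that $\|B\|\le L+L^2/\tau\le2L^2/\tau$. Each of the following events fails with probability at most $n^{-4}$.
\begin{enumerate}
\item[(a)] $m\le M$. By a Chernoff bound, the failure probability is at most $e^{-\delta n/3}\le e^{-\sqrt n/3}$.
\item[(b)] Every component of the induced graph $\Gamma[S]$ has at most $s$ vertices. A vertex belongs to at most $(e\Delta)^s$ connected sets of size $s+1$. By \eqref{eq:delta}, the failure probability is at most $n(e\Delta\delta)^s\le n2^{-10s}\le n^{-4}$.
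\item[(c)] $\|B_{SS}\|\le C_1\tau\ell$ for an absolute constant $C_1$. Indeed, \eqref{eq:delta} gives $\sqrt\delta L\le\tau$ and $\delta\|B\|\le\tau$. Apply Lemma~\ref{lem:tropp} with $t=4\log n$, and then Markov's inequality.
\end{enumerate}

Assume all three events. By \eqref{eq:L} and \eqref{eq:delta}, $\|W-H_{SS}\|\le L\sqrt{2\delta}\le\tau$. Every pair with $|W_{ij}|>2\tau$ is therefore an edge of $\Gamma[S]$, and by (b) the clusters have at most $s$ elements.

The block diagonal part of a matrix has no larger norm than the matrix, so $\|\off(A)\|\le2\|A\|$ for every $A$. By (b), each row of $\off((H-B)_{SS})$ has at most $s$ nonzero entries. These entries join different clusters, so they satisfy $|H_{ij}|\le|W_{ij}|+\tau\le3\tau$. Writing $W=(W-H_{SS})+B_{SS}+(H-B)_{SS}$, we obtain
\[
\|\off(W)\|\le2\tau+2C_1\tau\ell+3\tau s\le C_2\tau\ell
\]
for an absolute constant $C_2$.

It remains to bound $P_0$. A complex vector of norm at most $2R$ satisfies $|\mathrm{Re}\,u|+|\mathrm{Im}\,u|\le\varrho:=2\sqrt2R$. Expanding \eqref{eq:P0} into real and imaginary parts gives
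\[
\|P_0\|_R\le\varrho^2\Big(\tfrac12\|\off(W)\|+L\sum_{d\ge3}(\varrho/\sqrt n)^{d-2}\Big).
\]
We have $\varrho^2=128M/\alpha\le1024\,p\ell^2M$. Moreover, by \eqref{eq:delta},
\[
\frac{\varrho}{\sqrt n}=16\sqrt{\frac\delta\alpha}\le\frac{\tau}{4L\sqrt\alpha}\le\frac{\sqrt p\,\tau\ell}{L}\le\frac12 .
\]
Thus $\|P_0\|_R\le1024\,p\,(C_2/2+2\sqrt p)\,\tau\ell^3M$. Since $\tau\ell^3=c_0$, this is at most $M/p$ for a sufficiently small $c_0=c_0(p)$. \qed

\subsection{Proof of Lemma \ref{lem:inner}}
Let $\mathsf Q$ be the kernel of one pass through lines \ref{st:z}--\ref{st:acc}. We compare it with an ideal chain from which the remainder has been removed. Define
\begin{equation}\label{eq:star}
\Pi^*(y,z)\propto\pi(y)\gamma(z\mid y)\,e^{-P_K(y)}\,\mathbf 1_\Omega(z),
\end{equation}
with marginals $\pi^*$ on $y$ and $\lambda$ on $z$. By Lemma~\ref{lem:identity}, $\Pi^*(y\mid z)=\nu_{\alpha\bar z}(y)$. Let $\mathsf Q^*$ be the kernel that draws $z\sim\Pi^*(\cdot\mid y)$ and then $y'\sim\nu_{\alpha\bar z}$. It has stationary law $\pi^*$.

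\emph{Step 1: the two kernels are close.}
Write $z_{k,j}=y+\alpha^{-1}a_{k,j}(y)+\alpha^{-1/2}\xi_{k,j}$ with standard Gaussian $\xi_{k,j}$. By Gaussian concentration, all $|\xi_{k,j}|$ are at most $2\sqrt M$, except with probability $Je^{-M/2}\le Je^{-\sqrt n}$. On this event, suppose the vectors preceding $z_{k,j}$ have norm at most $R$. Since $a_{k,j}$ involves only those vectors, Lemma~\ref{lem:size} gives
\[
|z_{k,j}|\le R/4+R/64+R/2\le R.
\]
By induction, $\gamma(\Omega\mid y)\ge1-O(n^{-5})$ for every $y$.

On $\Omega$ we have $|P_K|\le32n^{-5}$ at every point of the hypercube. So \eqref{eq:star} shows that, uniformly in $y$,
\begin{equation}\label{eq:close}
\TV\big(\gamma(\cdot\mid y),\Pi^*(\cdot\mid y)\big)=O(n^{-5}),\qquad \pi^*(y)/\pi(y)=1+O(n^{-5}).
\end{equation}
Also, line~\ref{st:acc} rejects with probability $O(n^{-5})$ when $z\in\Omega$. Therefore $\TV(\mathsf Q(y,\cdot),\mathsf Q^*(y,\cdot))=O(n^{-5})$ for every $y$.

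\emph{Step 2: the law $\lambda$ is strongly log-concave.}
This step and the next adapt the two-scale argument used for pairwise models in \cite{bb}. Under $\nu_b$ the clusters are independent and have at most $s$ elements, so
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\nu_b)\preceq sI\qquad\text{for every }b .
\end{equation}
By Lemma~\ref{lem:identity}, $\lambda\propto e^{-V}$ on the convex set $\Omega$, where
\[
V(z)=\tfrac\alpha2|z|^2-G(z)-\log\E_\nu e^{\alpha\ve y{\bar z}}.
\]
For a unit vector $v$, the sum $\bar v$ of its blocks satisfies $|\bar v|^2\le J$. The second derivative of the logarithmic term in direction $v$ is $\alpha^2\mathrm{Var}_{\nu_{\alpha\bar z}}\ve y{\bar v}\le\alpha^2sJ=\alpha/4$. Together with Lemma~\ref{lem:size}, this gives $\nabla^2V\succeq\frac\alpha2I$ on $\Omega$.

\emph{Step 3: the ideal chain contracts.}
Let $\rho$ be any law of $y$, and let $\hat\rho(y,z)=\rho(y)\Pi^*(z\mid y)$, with $z$-marginal $\hat\rho_z$. By the chain rule,
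\begin{equation}\label{eq:chain}
\KL(\rho\|\pi^*)=\KL(\hat\rho_z\|\lambda)+\mathcal E,\qquad \mathcal E=\E_{\hat\rho_z}\KL\big(\hat\rho(\cdot\mid z)\,\|\,\nu_{\alpha\bar z}\big).
\end{equation}
The density of $\hat\rho_z$ with respect to $\lambda$ is $\phi(z)=\sum_y\frac{\rho(y)}{\pi^*(y)}\nu_{\alpha\bar z}(y)$, which is smooth and positive. Its logarithmic gradient in each of the $J$ blocks equals $\alpha\,\eta(z)$, where
\[
\eta(z)=\E_{\hat\rho}[y\mid z]-\E_{\nu_{\alpha\bar z}}[y].
\]
By \eqref{eq:cov}, $\log\E_{\nu_b}e^{\ve wy}\le\ve w{\E_{\nu_b}y}+\frac s2|w|^2$ for all $b$ and $w$. The variational formula for relative entropy, with $w=\eta(z)/s$, then gives
\[
|\eta(z)|^2\le2s\,\KL\big(\hat\rho(\cdot\mid z)\,\|\,\nu_{\alpha\bar z}\big).
\]
Applying Lemma~\ref{lem:lsi} with $\kappa=\alpha/2$,
\[
\KL(\hat\rho_z\|\lambda)\le\alpha^{-1}\cdot J\alpha^2\cdot2s\,\mathcal E=\mathcal E/2 .
\]
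By data processing and \eqref{eq:chain}, we conclude that $\KL(\rho\mathsf Q^*\|\pi^*)\le\KL(\hat\rho_z\|\lambda)\le\frac13\KL(\rho\|\pi^*)$.

\emph{Step 4: conclusion.}
The range of $\delta$ forces $\beta\le\sqrt n$. By \eqref{eq:min} and \eqref{eq:close}, a point mass has relative entropy at most $n^3$ with respect to $\pi^*$. After $10\lceil\ell\rceil$ steps of $\mathsf Q^*$, this has dropped to at most $n^33^{-10\ell}\le n^{-12}$. By Pinsker's inequality, the total variation distance to $\pi^*$ is then at most $n^{-6}$. Replacing $\mathsf Q^*$ by $\mathsf Q$ in each step, and $\pi^*$ by $\pi$, adds $O(\ell n^{-5})$. \qed

\subsection{Proof of Theorem \ref{thm:batch}}
\emph{Reversibility.}
The clusters, the measure $\nu$, the function $P_0$ and the decision to return early all depend only on $(S,x_{S^c})$. Under $\pi(y)\gamma(z\mid y)$, Lemma~\ref{lem:identity} shows that the conditional law of $y$ given $z$ is proportional to $\nu_{\alpha\bar z}(y)e^{P_K(y)}$. The last two lines of the loop form a Metropolis--Hastings step for this law, with independent proposal $\nu_{\alpha\bar z}$.

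Integrating the detailed balance identity of this step over $z$ shows that $\mathsf Q$ is $\pi$-reversible, whether or not \eqref{eq:good} holds. The same is true of its powers and of the identity kernel. So for each $S$ the update is $\mu$-reversible, and hence so is the mixture over $S$.

\emph{Accuracy.}
Use the same $S$ in $\mathsf A_\delta$ and $\mathsf B_\delta$. By Lemmas~\ref{lem:batch} and~\ref{lem:inner}, their distance is at most $3n^{-4}+O(\ell n^{-5})\le n^{-3}$.

\emph{Cost.}
The expansion \eqref{eq:taylor} takes time $O(\log n)$ and work $O(n^p)$. Standard parallel connectivity finds the clusters in time $O(\log^2n)$ and work $\tilde O(n^2)$. Each cluster has at most $2^s\le2\sqrt n$ configurations, so drawing $y'$ takes time $O(\log n)$ and work $\tilde O(n^{3/2})$.

By Lemma~\ref{lem:cost}, line~\ref{st:z} takes time $\sum_{k<K}D_k\cdot O(2^k\log n)=O(\log^3n)$ and work $Jn^pe^{O(K^2)}$. The values $P_K(y)$ and $P_K(y')$ are computed from \eqref{eq:P} within the same bounds. There are $O(\log n)$ passes, and $K=O(\log\log n)$. \qed

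\subsection{Proof of Theorem \ref{thm:sample}}
Take $\delta=c\max\{1,\beta\}^{-2}\ell^{-6}$, so that Theorem~\ref{thm:batch} applies. For a law $\rho$ and a set $U\subseteq[n]$, write $\mathcal D(U)=\KL(\rho_U\|\mu_U)$. By convexity and the chain rule,
\[
\KL(\rho\mathsf B_\delta\|\mu)\le\E_S\,\mathcal D(S^c).
\]
We first show that the right side is at most $e^{-\theta}\mathcal D([n])$, with $\theta=\delta/C$ in case (i) and $\theta=\delta^r$ in case (ii).

In case (i), a speedup of this order is due to Lee \cite{lee}; we include a short proof. Apply approximate tensorization to $g=\rho_U/\mu_U$. The terms with $i\notin U$ vanish. For $i\in U$, Jensen's inequality gives
\[
\E_\mu\Ent_\mu(g\mid x_{-i})\le\E_\mu\Ent_\mu(g\mid x_{U\setminus i})=\mathcal D(U)-\mathcal D(U\setminus i).
\]
So deleting a uniformly random element of $U$ multiplies $\mathcal D(U)$, in expectation, by at most $1-\frac1{C|U|}\le1-\frac1{Cn}$. Given $|S|$, the set $S$ is uniform, and $|S|$ is binomial. Hence
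\[
\E_S\,\mathcal D(S^c)\le\E\big(1-\tfrac1{Cn}\big)^{|S|}\,\mathcal D([n])=\big(1-\tfrac\delta{Cn}\big)^n\mathcal D([n])\le e^{-\delta/C}\mathcal D([n]).
\]

In case (ii), \eqref{eq:bounded} gives $\|\nabla^2f\|\le p^3\beta$ on $[-1,1]^n$, so Lemma~\ref{lem:flc} applies with $\beta_0=A/p^3$. The claim follows from $\E\binom{|S|}r=\delta^r\binom nr$.

Now let $T=\lceil\theta^{-1}\log(32n^3)\rceil$. By \eqref{eq:min} and Pinsker's inequality, $\mathsf B_\delta^T(x,\cdot)$ is within $1/8$ of $\mu$ for every $x$. In both cases $Tn^{-3}\le1/8$, so by Theorem~\ref{thm:batch}, $\mathsf A_\delta^T(x,\cdot)$ is within $1/4$ of $\mu$ for every $x$. Any two rows of $\mathsf A_\delta^T$ are then within $1/2$ of each other, and so $\mathsf A_\delta^T$ contracts total variation distance by a factor of $1/2$.

Since $\mu$ is exactly stationary for $\mathsf A_\delta$, a total of $T\lceil\log_2(1/\epsilon)\rceil$ iterations suffices. Here $T=O(C\log^7n)$ in case (i) and $T=O(\log^{6r+1}n)$ in case (ii). Multiplying by the cost of one iteration completes the proof. \qed

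\end{document}
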